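# Error Estimation for Sketch-and-Precondition Least Squares via Its Own Search Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketch-and-precondition is a standard randomized method for solving large least-squares (LS) problems to high accuracy. We show that the search directions it computes can serve as bootstrap samples for its own error. With a Gaussian sketch, $B$ iterations yield $B$ exactly independent draws from $\mathcal N(0,(A^\top A)^{-1})$, and the error of every later iterate is conditionally dominated by a computable multiple of one more such draw. The resulting error estimate has coverage at least $1-\alpha$, with no remainder term, for every input, every norm, and every sketch size $m>d$. It remains valid when it is used to decide when to stop, and it needs no additional linear solves or products with $A$. The proof rests on a regeneration identity for conjugate gradients, which also gives the exact law of the convergence history. Finally, we prove that the estimate is asymptotically valid in every norm for fast sparse sketches with $m$ proportional to $d$.

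## 1 Introduction

A user of an iterative LS solver needs to know how far the current iterate is from the solution, and when it is safe to stop. The relevant distance depends on the application. Classical estimates for conjugate gradients mainly address the energy norm, and converting them to another norm can lose a factor of order $\sqrt d$ in dimension $d$.

Lopes, Wang and Mahoney (2018) proposed using the randomness of a sketching algorithm to estimate its error in an arbitrary norm. Their bootstrap method is justified by a limit theorem in which $d$ is fixed, the sketch size diverges, and the number of iterations is chosen in advance. In practice, the sketch size is a small multiple of $d$, and the number of iterations is chosen by looking at the error estimate. High-accuracy solvers also reuse one sketch inside a Krylov method, so the last iteration has no fresh randomness to resample.

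This paper gives a finite-sample solution in that setting.

### 1.1 Setup and Background

Let $A\in\mathbb R^{n\times d}$ have rank $d$, and let $b\in\mathbb R^n$. Both are deterministic. Put
$$H=A^\top A,\qquad f(x)=\|Ax-b\|_2^2,\qquad x_{\rm opt}=\operatorname{argmin}f,\qquad f_{\rm opt}=f(x_{\rm opt}).$$
We assume $f_{\rm opt}>0$, since otherwise the initial point below is already exact. For a sketching matrix $S\in\mathbb R^{m\times n}$, let $\tilde H=(SA)^\top(SA)$.

**Sketch-and-precondition.** The solver starts from the classic sketched solution $x_0=\operatorname{argmin}_x\|S(Ax-b)\|_2$ and runs conjugate gradients (CG) with preconditioner $\tilde H$. Writing
$$g_t=A^\top(Ax_t-b),\qquad \gamma_t=g_t^\top\tilde H^{-1}g_t,\qquad p_0=\tilde H^{-1}g_0,$$
the updates are
$$x_{t+1}=x_t-\frac{\gamma_t}{\|Ap_t\|_2^2}\,p_t,\qquad p_{t+1}=\tilde H^{-1}g_{t+1}+\frac{\gamma_{t+1}}{\gamma_t}\,p_t .$$

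This method is due to Rokhlin and Tygert (2008). Closely related solvers are Blendenpik (Avron et al., 2010) and LSRN (Meng et al., 2014), the latter of which uses a Gaussian sketch. It can also be viewed as an accelerated form of the iterative Hessian sketch (Pilanci and Wainwright, 2016) that keeps a single sketch. We work in exact arithmetic, where preconditioned LSQR produces the same iterates and $x_d=x_{\rm opt}$.

### 1.2 Problem Formulation

Let $\|\cdot\|_\circ$ be any norm on $\mathbb R^d$, and let $\alpha\in(0,1)$. We seek computable numbers $\hat\varepsilon_t(\alpha)$ such that
$$\mathbb P\big(\|x_T-x_{\rm opt}\|_\circ\le\hat\varepsilon_T(\alpha)\big)\ge1-\alpha ,\tag{1}$$
where the stopping iteration $T$ may depend on the estimates themselves. The bound should hold at the actual problem size, and it should not be wasteful.

### 1.3 Main Contributions

1. **A finite-sample guarantee.** For Gaussian sketches we achieve (1) for all inputs, all norms, and all $m>d$, using only quantities that the solver already computes. We also give a valid rule for extrapolating to future iterations (Theorem 1).
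2. **The exact law of the error.** We determine the conditional distribution of $x_t-x_{\rm opt}$ given the past steps, although CG is nonlinear and all of its iterations share one sketch. We also show that the convergence history is a product of independent beta variables (Theorem 2).
3. **Fast sketches.** The guarantee holds asymptotically, in every norm and for every input, for leverage score sparsified sketches with $m\asymp d$ (Theorem 3).

To our knowledge, these are the first calibrated error estimates for sketch-and-precondition in a general norm.

### 1.4 Related Work

The theory in Lopes et al. (2018) keeps $d$ fixed, as do its extension to ridge regression (Narahara et al., 2026) and the results for structured sketches in Wang et al. (2024). Zhang et al. (2023) give a general asymptotic framework for inference from randomized algorithms. Exact inference for the initial point $x_0$ under a Gaussian sketch is due to Ahfock et al. (2021). Error estimation with additional Gaussian probes goes back at least to Dixon (1983), and Epperly and Tropp (2024) reuse the existing probes in low-rank approximation.

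For CG, the sum $\sum_j1/\gamma_j$ used below appears in the deterministic energy-norm bound of Meurant and Tichý (2019). The covariance matrix in Theorem 2(b) has the form of the BayesCG posterior covariance under the prior $H^{-1}$ (Cockayne et al., 2019). That posterior is known to be poorly calibrated, and the calibration theory of Hegde et al. (2026) covers affine iterations, which excludes CG. Parker and Fox (2012) use conjugate directions to sample from a low-rank approximation of a Gaussian law.

On the probabilistic side, Lacotte and Pilanci (2020) found the asymptotic rate $(d/m)^t$ and the limiting polynomials for Gaussian preconditioners. Paquette and Trogdon (2023) give exact laws for CG applied to a Wishart matrix. Here the operator is an inverse Wishart matrix that is correlated with the initial error. The closest precedent for our Lemma 2 is the observation of Braverman et al. (2020) that matrix-vector queries to a Wishart matrix leave a Wishart Schur complement.

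**Notation.** The steps of the solver and their normalizations are
$$s_t=x_t-x_{t-1},\qquad q_t=s_t/\|As_t\|_2 .$$
The $k$th smallest of $c_1,\dots,c_B$ is $c_{(k)}$. The symbols $Z,Z_0,Z_1,\dots$ denote independent standard normal variables, and $\chi_\nu$ denotes the square root of a $\chi^2_\nu$ variable.

## 2 Method

### 2.1 Error Estimation

Choose integers $1\le k\le B<d$ and a factor $\lambda\ge1$ that satisfy the one-dimensional condition
$$\mathbb P\big(|Z_0|>\lambda\,|Z|_{(k)}\big)\le\alpha,\tag{2}$$
where $|Z|_{(k)}$ is the $k$th smallest of $|Z_1|,\dots,|Z_B|$.

> **Algorithm 1 (Error estimate for sketch-and-precondition).**
>
> **Input:** The parameters $(B,k,\lambda)$, the directions $q_1,\dots,q_B$, and the scalars $\gamma_0,\gamma_1,\dots$
>
> **For** $l=1,\dots,B$ **do**
> 1. Independently draw $R_{ll}\sim\chi_{d-l+1}$, and $R_{jl}\sim\mathcal N(0,1)$ for $j<l$.
> 2. Compute $\xi_l=\sum_{j\le l}R_{jl}\,q_j$ and $c_l=\|\xi_l\|_\circ$.
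>
> **Return**, at each iteration $t\ge B$,
> $$\hat\varepsilon_t(\alpha)=\lambda\,c_{(k)}\sqrt{\tau_t},\qquad\text{where}\qquad \tau_t=\Big(m\sum_{j=0}^{t-1}\frac1{\gamma_j}\Big)^{-1}.$$

**Remark.** When $\lambda=1$, the left side of (2) equals $1-k/(B+1)$, so $k=B=19$ gives 95% coverage. When $k=B$, it is at most $(2/\pi)^{B/2}\lambda^{-B}\,\mathbb E|Z|^B$. Thus $B=2$ and $\lambda=3.6$ also give 95% coverage, while $B=20$ and $\lambda=4.4$ give failure probability below $10^{-6}$.

**Heuristic interpretation of Algorithm 1.** A Gaussian sketch has no preferred direction in the geometry defined by $H$. In that geometry, CG makes its steps orthogonal to each other and to the current error. The past steps and the unknown error therefore point along a uniformly random orthonormal frame, so the steps show how large a typical direction is in $\|\cdot\|_\circ$.

Symmetry does not determine the length of the error. That is the role of the regeneration identity, which shows that iteration $j+1$ adds at least $m/\gamma_j$ to the precision of the error in every unexplored direction.

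### 2.2 Computational Cost

The normalizers $\|As_t\|_2=\gamma_{t-1}/\|Ap_{t-1}\|_2$ are already available. Algorithm 1 therefore costs $O(B^2d)$ operations and $B$ norm evaluations in total, plus $O(1)$ operations per iteration. It does not access $A$ or the sketch. By comparison, resampling the rows of the sketch requires $B$ further solves, each costing $O(md^2)$ by a direct method.

### 2.3 Extrapolating with Respect to $t$

Introduce independent variables
$$\Theta_j\sim{\rm Beta}\Big(\frac{d-j}2,\ \frac{m-d+1+2j}2\Big),\qquad 0\le j<d.\tag{3}$$
For $B<t<d$ and $\delta\in(0,1)$, let $\theta_t(\delta)$ be the $(1-\delta)$-quantile of $\Theta_{B+1}\cdots\Theta_t$. After $B$ iterations, the error at iteration $t$ can be forecast by
$$\hat\varepsilon_{{\rm extrap},t}=\sqrt{\theta_t(\delta)}\;\hat\varepsilon_B(\alpha).$$

## 3 Main Results

**Assumption 1.** *The entries of $S$ are i.i.d. $\mathcal N(0,1/m)$, and $m>d$.*

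Let $\mathcal F_t$ be generated by $s_1,\dots,s_t$, by $\gamma_0,\dots,\gamma_{t-1}$, and by the auxiliary variables $R_{jl}$. The main example of a stopping time for this filtration is the first $t\ge B$ at which $\hat\varepsilon_t(\alpha)$ falls below a fixed tolerance, capped at $d$.

**Theorem 1.** *Suppose that Assumption 1 and (2) hold, and let $\|\cdot\|_\circ$ be any norm. Then every $(\mathcal F_t)$-stopping time $T$ with $B\le T\le d$ satisfies*
$$\mathbb P\big(\|x_T-x_{\rm opt}\|_\circ\le\hat\varepsilon_T(\alpha)\big)\ge1-\alpha.$$
*In addition, for each fixed $B<t<d$,*
$$\mathbb P\big(\|x_t-x_{\rm opt}\|_\circ\le\hat\varepsilon_{{\rm extrap},t}\big)\ge(1-\alpha)(1-\delta).$$

The next result describes the distributions behind this guarantee, and shows that little is lost in it.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $1\le t<d$.*

*(a) The vectors $\xi_1,\dots,\xi_B$ are i.i.d. $\mathcal N(0,H^{-1})$.*

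*(b) Given $\mathcal F_t$, the error $e=x_t-x_{\rm opt}$ has a density with respect to*
$$\mathcal N\Big(0,\ \tau_t\big(H^{-1}-\textstyle\sum_{j\le t}q_jq_j^\top\big)\Big).$$
*This density is proportional to $\exp\{-\frac12V_t(\|Ae\|_2^2)\}$, where $V_t$ is the increasing function*
$$V_t(z)=(m+t+1)\log\Big(1+\frac z{f_{\rm opt}}\Big)+\frac m{f_{\rm opt}}\sum_{j=0}^{t-1}\frac{\big(z+\|A(x_t-x_j)\|_2^2\big)^2}{\gamma_j}.$$

*(c) There are independent variables with the laws (3) such that*
$$1-\frac{f_{\rm opt}}{f(x_j)}=\Theta_0\Theta_1\cdots\Theta_j\qquad\text{for all }0\le j<d.$$

*(d) If $m\ge d+2$, there is a vector $\xi_0\sim\mathcal N(0,H^{-1})$, independent of $\mathcal F_t$, such that for every norm,*
$$\mathbb E\Big\|\frac{x_t-x_{\rm opt}}{\sqrt{\tau_t}}-\xi_0\Big\|_\circ\le\sqrt{\frac\pi2}\,\Big[\frac td+\frac{(4t+2)m}{m-d-1}\Big(\frac dm\Big)^t\Big]^{1/2}\,\mathbb E\|\xi_0\|_\circ .$$

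**Remarks.** Suppose that $m\ge2d$, $t\ge B$, and $1\ll t\ll d$. Part (d) then says that the normalized error is, up to a small relative remainder, one more independent copy of the bootstrap samples. In particular, condition (2) cannot be relaxed, because a norm can be arbitrarily close to the absolute value of a linear functional. Part (a) is also of separate use, since it supplies one exact sample from $\mathcal N(0,H^{-1})$ per iteration without solving any system in $H$.

At a fixed $t$, coverage with equality is available too. By Lemma 3 below, the ratio $\varrho=\|A(x_t-x_{\rm opt})\|_2/\sqrt{\tau_t}$ has a law that does not depend on $(A,b)$ and can be simulated from $O(t)$ scalar variables. If $\varrho_1,\dots,\varrho_t$ are independent copies, Lemma 1 shows that $(x_t-x_{\rm opt})/\sqrt{\tau_t},\ \varrho_1q_1,\dots,\varrho_tq_t$ are exchangeable. Hence the $k$th smallest of the numbers $\sqrt{\tau_t}\,\varrho_l\|q_l\|_\circ$ has coverage exactly $k/(t+1)$.

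**Asymptotics for fast sketches.** Theorem 1 transfers, with a small additive loss, to any sketch that is close to Gaussian in total variation. The sketch of Kapralov et al. (2016) has this property, at cost $O({\rm nnz}(A))+\tilde O(m^{1.5}d^3)$. Our last result treats the cheaper leverage score sparsified sketches of Dereziński et al. (2021), with Gaussian weights as allowed in Dereziński (2023). We consider any sequence of problems and norms with $d\to\infty$, with no restriction on $n$. The parameters $B,k,\lambda$ are fixed.

**Assumption 2.** *For a constant $c_0$, we have $2d\le m\le c_0d$. The iteration number $t$ is deterministic, with $B\le t\le d^{1/7}$. Let $\ell_1,\dots,\ell_n$ be the leverage scores of $[A,b]$, and let $\pi$ be a probability vector with $\pi_j\ge\ell_j/(2d+2)$. The rows of $S$ are independent copies of*
$$\frac1{\sqrt{mK}}\sum_{l=1}^K\frac{Z_l}{\sqrt{\pi_{J_l}}}\,\mathbf e_{J_l}^\top,$$
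*where $\mathbf e_j$ is a coordinate vector and the $J_l$ are i.i.d. from $\pi$, independently of the $Z_l$. Lastly, $K/(t^{40}d\log d)\to\infty$.*

**Theorem 3.** *Suppose that Assumption 2 and (2) hold. Then for every $\delta\in(0,1)$,*
$$\liminf\ \mathbb P\big(\|x_t-x_{\rm opt}\|_\circ\le(1+\delta)\hat\varepsilon_t(\alpha)\big)\ge1-\alpha.$$
*If also $\lambda=1$ and $t\to\infty$, then*
$$\limsup\ \mathbb P\big(\|x_t-x_{\rm opt}\|_\circ\le(1-\delta)\hat\varepsilon_t(\alpha)\big)\le\frac k{B+1}.$$

**Remarks.** Given $\pi$, forming the sketch costs $O(mKd)$. When $t$ is polylogarithmic in $d$, the entire computation takes $\tilde O({\rm nnz}([A,b])+d^3)$ operations, including the approximation of leverage scores (see Dereziński, 2023). The exponent 40 has not been optimized. Unlike Theorem 1, this result does not cover data-dependent stopping.

## 4 Conclusion

With a Gaussian sketch, the search directions and scalar coefficients of sketch-and-precondition suffice to bound its error in any norm, to stop at a prescribed tolerance, and to forecast later errors. All three guarantees hold in finite samples. The first also holds asymptotically for a fast sparse sketch. We have not treated rounding errors, Hadamard sketches, or sketches with a bounded number of nonzeros per column.

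## Outline of Appendices

Appendix A proves Theorems 1 and 2, and Appendix B proves Theorem 3.

**Remark on notation.** The solver and Algorithm 1 are equivariant under changes of basis in $\mathbb R^d$ and under rescaling of $b$. Since the norm is arbitrary, we may assume that $H=I_d$ and $f_{\rm opt}=1$. Write $|\cdot|$ for the Euclidean norm, and put
$$e_t=x_t-x_{\rm opt},\qquad D=d+1,\qquad Y=\sqrt m\,S\,[A,\ Ax_{\rm opt}-b],\qquad N=Y^\top Y/m.$$
The bracketed matrix has orthonormal columns, so $Y$ is an $m\times D$ standard Gaussian matrix under Assumption 1. The upper left $d\times d$ block of $N$ is $M:=\tilde H$. In these coordinates, $\gamma_t=e_t^\top M^{-1}e_t$. By the variational characterization of CG, $e_t$ is the component of $e_0$ orthogonal to
$${\rm span}(M^{-1}e_0,\dots,M^{-t}e_0)={\rm span}(q_1,\dots,q_t).$$

## Appendix A. Proofs for Gaussian Sketches

### A.1 High-level proof of Theorem 1

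Let $F$ be the distribution function of $\|\xi\|_\circ$ for $\xi\sim\mathcal N(0,I_d)$. We use two known inequalities.

- *Anderson (1955).* If $X$ and $X'$ are independent centered Gaussian vectors, then $\|X\|_\circ$ is stochastically smaller than $\|X+X'\|_\circ$.
- *The S-inequality of Latała and Oleszkiewicz (1999).* For $\lambda\ge1$,
$$F(x)=\mathbb P(|Z|\le z)\quad\Longrightarrow\quad F(\lambda x)\ge\mathbb P(|Z|\le\lambda z).\tag{4}$$

Condition on $\mathcal F_t$. By Theorem 2(b), the law of $e_t/\sqrt{\tau_t}$ is the standard Gaussian law on $\{q_1,\dots,q_t\}^\perp$, reweighted by a decreasing function of the length. Its direction is therefore uniform in that subspace and independent of its length, and its length is stochastically smaller than $\chi_{d-t}$. Anderson's inequality now gives
$$\mathbb P\big(\|e_t\|_\circ\le x\sqrt{\tau_t}\mid\mathcal F_t\big)\ge F(x)\qquad\text{for all }x\ge0.$$
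This also holds at $t=d$, because $e_d=0$.

For $t\ge B$, both $c_{(k)}$ and the event $\{T=t\}$ are $\mathcal F_t$-measurable. Summing over these events yields
$$\mathbb P\big(\|e_T\|_\circ\le\hat\varepsilon_T(\alpha)\big)\ge\mathbb E\,F(\lambda c_{(k)}).$$
Define $z_l$ by $F(c_l)=\mathbb P(|Z|\le z_l)$, where the probability is over $Z$ alone. Since $F$ is continuous, Theorem 2(a) shows that $z_1,\dots,z_B$ are i.i.d. copies of $|Z|$. By (4) and (2),
$$\mathbb E\,F(\lambda c_{(k)})\ge\mathbb P(|Z_0|\le\lambda z_{(k)})\ge1-\alpha.$$

For the forecast, put $\Theta=\Theta_{B+1}\cdots\Theta_t$. Lemma 3 gives $|e_t|^2\le\Theta|e_B|^2$. Condition on the $\sigma$-field $\mathcal I$ of Lemma 1, on $q_1,\dots,q_B$, and on the $R_{jl}$. By that lemma, $e_t/|e_t|$ and $e_B/|e_B|$ then have the same law. Hence
$$\mathbb P\big(\|e_t\|_\circ\le\hat\varepsilon_{{\rm extrap},t}\big)\ge\mathbb P\big(\Theta\le\theta_t(\delta),\ \|e_B\|_\circ\le\hat\varepsilon_B(\alpha)\big).$$
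By Lemma 3, $|e_B|$ and $\tau_B$ are functions of $(\Theta_j,w_j)_{j\le B}$. Lemmas 1 and 3 therefore show that the two events on the right are independent. ∎

### A.2 Lemmas supporting the proof of Theorem 2

Let $\mathcal I$ be generated by the functions of $Y$ that are unchanged under $Y\mapsto Y(O\oplus1)$ for all orthogonal $d\times d$ matrices $O$. All of $|e_j|$, $|s_j|$ and $\gamma_j$ are $\mathcal I$-measurable, as are the variables $\Theta_j,w_j$ of Lemma 3.

**Lemma 1.** *Under Assumption 1, for $t<d$, the orthonormal frame $(q_1,\dots,q_t,e_t/|e_t|)$ is uniformly distributed and independent of $\mathcal I$.*

*Proof.* Almost surely, $M$ has distinct eigenvalues and $e_0$ has a nonzero component along each eigenvector. Thus CG does not terminate before step $d$, and the frame is well defined. The map $Y\mapsto Y(O\oplus1)$ preserves the law of $Y$, fixes every event in $\mathcal I$, and multiplies the frame by $O^\top$. So the law of the frame given any such event is orthogonally invariant, and hence uniform. ∎

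We next express one CG iteration as a map on pairs $(M,e)$, where $M$ is a positive definite operator on a Euclidean space and $e\ne0$. Put
$$p=M^{-1}e,\qquad\gamma=e^\top p,\qquad s=-\gamma p/|p|^2,\qquad e'=e+s.$$
Let $M'$ be the operator on $p^\perp$ whose inverse is the compression of $M^{-1}$ to $p^\perp$.

Iterating $(M,e)\mapsto(M',e')$ produces pairs $(M_j,e_j)$, and reproduces the CG errors, steps and scalars $\gamma_j$. Indeed, the next Krylov direction is the component of $M^{-1}e_j$ orthogonal to the previous directions. Since $e_j$ is itself orthogonal to them, this component is $M_j^{-1}e_j$, and $e_j^\top M^{-1}e_j=e_j^\top M_j^{-1}e_j$.

**Lemma 2 (Regeneration).** *Let $\kappa\ge0$. Suppose that, in dimension at least two, $(M,e)$ has a density proportional to*
$$(\det M)^c\,\exp\Big\{-\frac m2\big(\operatorname{tr}M+\kappa\,e^\top Me\big)\Big\}\,h(|e|^2).\tag{5}$$
*Then, given $(s,\gamma)$, the pair $(M',e')$ has a density of the same form on $s^\perp$, with $c$ replaced by $c+1$ and $h(z)$ replaced by*
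$$h(z+|s|^2)\,\exp\Big\{-\frac m{2\gamma}\big(z+\kappa(z+|s|^2)^2\big)\Big\}.$$

*Proof.* Change variables from $(M,e)$ to $(M,p)$. Since $e=Mp$, the density acquires a factor $\det M$. Fix $p$, take an orthonormal basis beginning with $p/|p|$, and write
$$M=\begin{pmatrix}u&v^\top\\ v&M'+vv^\top/u\end{pmatrix}.$$
The block inverse formula shows that this $M'$ is the operator defined above. The map $M\mapsto(u,v,M')$ has unit Jacobian. Its range is the product set on which $u>0$, $v$ is arbitrary, and $M'$ is positive definite.

We have
$$e=|p|(u,v),\qquad s=-up,\qquad e'=|p|v,\qquad\gamma=u|p|^2.$$
Thus $(p,u)$ and $(s,\gamma)$ determine each other, and given them, $e'$ is a fixed multiple of $v$. Direct calculation gives
$$\det M=u\det M',\qquad\operatorname{tr}M=u+\frac{|e'|^2}\gamma+\operatorname{tr}M',$$
and
$$e^\top Me=|p|^2\Big(\frac{(u^2+|v|^2)^2}u+v^\top M'v\Big)=\frac{|e|^4}\gamma+e'^\top M'e'.$$
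Substitute these identities and $|e|^2=|s|^2+|e'|^2$ into the density, and discard the factors that depend only on $(p,u)$. ∎

The last lemma treats the computation of $x_0$ as one more CG step, in dimension $D$. Let $a$ be the last coordinate vector of $\mathbb R^D$, and let $P$ extract the first $d$ coordinates. Let $a_j$ be the component of $a$ orthogonal to
$$\mathcal K_j={\rm span}(N^{-1}a,\dots,N^{-j}a).$$

**Lemma 3.** *Put $f_j=f(x_j)$. Whenever $N$ is invertible,*
$$f_j=\frac1{1-|a_{j+1}|^2},\qquad e_j=-f_jPa_{j+1},\qquad|e_j|^2=f_j|a_{j+1}|^2,\qquad\gamma_j=f_j^2\,a_{j+1}^\top N^{-1}a_{j+1}.\tag{6}$$
*Under Assumption 1, the variables*
$$\Theta_j=\frac{|a_{j+1}|^2}{|a_j|^2},\qquad w_j=\frac{m|a_j|^2}{a_j^\top N^{-1}a_j},\qquad0\le j<d,$$
*are all independent. Moreover, $\Theta_j$ has the law (3), and $w_j\sim\chi^2_{m-d+2j}$.*

*Proof.* Put $y_j=(e_j,1)$, so that $f_j=|y_j|^2$. Block inversion gives, for some $\zeta>0$,
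$$N^{-1}=(M^{-1}\oplus0)+\zeta y_0y_0^\top,\qquad N^{-1}a=\zeta y_0.$$
Hence $\mathcal K_{j+1}$ is also the Krylov space of $M^{-1}\oplus0$ started from $y_0$. Its elements with last coordinate 1 are the vectors $(e,1)$ with $e\in e_0+{\rm span}(M^{-1}e_0,\dots,M^{-j}e_0)$. The shortest of these is $y_j$, so
$$y_j=\frac{a-a_{j+1}}{|a-a_{j+1}|^2}.$$
This gives the first three identities in (6). The fourth follows from the formula for $N^{-1}$, because $a_{j+1}\perp y_0$.

The joint law of the $\Theta_j$ and $w_j$ is unchanged if $a$ is replaced by a standard Gaussian vector independent of $N$. Then $(N,a)$ has the form (5), with $\kappa=0$ and $c=(m-D-1)/2$. Apply Lemma 2 repeatedly to obtain pairs $(N_j,a_j)$. Because $\kappa=0$, the density factors at every stage. Thus, given $a_j$ and all earlier steps and scalars, $mN_j$ is standard Wishart in dimension $d'=D-j$ with $\nu=m+j$ degrees of freedom. The conditioning variables determine $(\Theta_i,w_i)$ for all $i<j$.

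In a basis beginning with $a_j/|a_j|$, represent $mN_j$ as $[y,X]^\top[y,X]$, where $[y,X]$ is a $\nu\times d'$ standard Gaussian matrix. Let $v=(X^\top X)^{-1}X^\top y$. Then $N_j^{-1}a_j$ is proportional to $(1,-v)$, and
$$w_j=|y-Xv|^2,\qquad\Theta_j=\frac{|v|^2}{1+|v|^2}.$$
By standard Gaussian regression theory (Muirhead, 1982), $w_j\sim\chi^2_{\nu-d'+1}$ is independent of $v$, and $|v|^2$ is a ratio of independent $\chi^2_{d'-1}$ and $\chi^2_{\nu-d'+2}$ variables. These conditional laws do not depend on the conditioning variables, which proves the lemma. ∎

### A.3 Proof of Theorem 2

**(a)** By Lemma 1, $(q_1,\dots,q_B)$ is a uniform frame. The matrix $(R_{jl})$ is independent of it, and has the law of the triangular factor in the QR decomposition of a $d\times B$ standard Gaussian matrix. Their product is therefore standard Gaussian, by Bartlett's decomposition (Muirhead, 1982).

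**(b)** The matrix $mM$ is standard Wishart with $m$ degrees of freedom, and $e_0$ given $M$ has the law $\mathcal N(0,(mM)^{-1})$. Thus $(M,e_0)$ has the form (5), with $c=(m-d)/2$, $\kappa=1$ and $h\equiv1$.

Apply Lemma 2 a total of $t$ times. The steps are orthogonal, so $\sum_{i=j+1}^t|s_i|^2=|x_t-x_j|^2$. It follows that, given $\mathcal F_t$, the pair $(M_t,e_t)$ has the form (5) in dimension $d-t$, with $c=(m-d)/2+t$ and
$$h(z)=\exp\Big\{-\frac z{2\tau_t}-\frac m2\sum_{j<t}\frac{(z+|x_t-x_j|^2)^2}{\gamma_j}\Big\}.$$
Integrating out $M_t$ is a Wishart integral. It contributes a constant times
$$\det(I+e_te_t^\top)^{-c-(d-t+1)/2}=(1+|e_t|^2)^{-(m+t+1)/2},$$
which gives the stated density.

**(c)** This follows from Lemma 3, since $1-1/f_j=|a_{j+1}|^2$.

**(d)** Let $\varrho=|e_t|/\sqrt{\tau_t}$. By (b), the conditional quantile transform of $\varrho$ gives a variable $\chi\ge\varrho$ whose law given $\mathcal F_t$ is $\chi_{d-t}$. This variable is $\mathcal I$-measurable. With fresh normal variables $Z_j$, define
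$$\xi_0=\chi\frac{e_t}{|e_t|}+\sum_{j\le t}Z_jq_j,\qquad\Delta=\xi_0-\frac{e_t}{\sqrt{\tau_t}}.$$
Given $\mathcal F_t$, the vector $\xi_0$ is standard Gaussian. By Lemma 1, the law of $\Delta$ is orthogonally invariant. Since $\mathbb E\chi_d\ge\sqrt{2d/\pi}$, we obtain
$$\frac{\mathbb E\|\Delta\|_\circ}{\mathbb E\|\xi_0\|_\circ}=\frac{\mathbb E|\Delta|}{\mathbb E\chi_d}\le\sqrt{\frac\pi{2d}}\,\big(t+\mathbb E[\chi^2-\varrho^2]\big)^{1/2}.$$

The conditional density of $z=|e_t|^2$ is proportional to $z^{(d-t)/2-1}\exp\{-z/(2\tau_t)-V_t(z)/2\}$. Integration by parts gives
$$\mathbb E[\chi^2-\varrho^2]=d-t-\mathbb E[z/\tau_t]=\mathbb E[zV_t'(z)].$$
Next, $z+|x_t-x_j|^2=|e_j|^2$, and (6) gives $m|e_j|^2/\gamma_j=w_{j+1}/f_j\le w_{j+1}$. Consequently,
$$V_t'(z)\le2m+2\sum_{j=1}^tw_j,\qquad z\le\frac{\Theta_0}{1-\Theta_0}\,\Theta_1\cdots\Theta_t.$$
All variables on the right are independent. We have $\mathbb Ew_j\le2m$, $\mathbb E\Theta_j\le d/m$, and $\mathbb E[\Theta_0/(1-\Theta_0)]=d/(m-d-1)$. Multiplying these bounds completes the proof. ∎

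## Appendix B. Proof of Theorem 3 for Sparse Sketches

In this appendix, implicit constants depend only on $c_0$ and the fixed parameters. Put
$$\rho=\sqrt{d/m},\qquad\eta=\sqrt{d\log d/K}.$$
Assumption 2 gives $t^{20}\eta\to0$, and we may assume $K\ge m$.

**The coupling.** The $i$th row of $Y$ is $K^{-1/2}\sum_{l\le K}Z_{il}u_{il}^\top$. Here the vectors $u_{il}\in\mathbb R^D$ are i.i.d., with $\mathbb Eu_{il}u_{il}^\top=I$ and $|u_{il}|^2\le2D$. Given $\mathcal U=(u_{il})$, the rows are independent centered Gaussian vectors with covariances $C_i=K^{-1}\sum_lu_{il}u_{il}^\top$.

We may therefore realize these rows as $C_i^{1/2}G_i$, where the $G_i$ are the rows of a standard Gaussian matrix $G$ independent of $\mathcal U$. A superscript $G$ denotes quantities computed from $G$ in place of $Y$, using the same $R_{jl}$.

Let $\eta_*=\max_i\|C_i-I\|_{\rm op}$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) bounds the expected norm of an independent centered sum of $n'\times n'$ matrices by $\sqrt{2v\log(2n')}+L\log(2n')/3$, where $v$ is the matrix variance and $L$ bounds the summands. For the block diagonal matrix with blocks $C_i-I$, we have $v,L\le2D/K$ and $n'=mD$. Also, the rows of $Y-G$ are conditionally independent Gaussian vectors with covariances at most $\eta_*^2I$. Hence
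$$\mathbb E\eta_*\lesssim\eta,\qquad\mathbb E\big[\|Y-G\|_{\rm op}\mid\mathcal U\big]\lesssim\eta_*\sqrt m.\tag{7}$$

### B.1 High-level proof

**Proposition 1.** *Under Assumption 2 and the coupling above,*
$$\Big\|\frac{e_t}{\sqrt{\tau_t}}-\frac{e_t^G}{\sqrt{\tau_t^G}}\Big\|_\circ+\sum_{l\le B}\|\xi_l-\xi_l^G\|_\circ=o_{\mathbb P}\big(\mathbb E\|\xi_1^G\|_\circ\big).$$

To deduce Theorem 3, put $E_\circ=\mathbb E\|\xi_1^G\|_\circ$. If $F(x)=\mathbb P(|Z|\le z)$, then integrating the tail bound (4) gives $E_\circ\le x(1+1/z)$. Thus, for $x<E_\circ$,
$$F(x)\le z\le\frac{x}{E_\circ-x}.$$
It follows that $E_\circ/c^G_{(k)}=O_{\mathbb P}(1)$, so the differences in Proposition 1 are $o_{\mathbb P}(c^G_{(k)})$. The first assertion of Theorem 3 now follows from Theorem 1 for the Gaussian run.

If $t\to\infty$, Theorem 2(d) lets us also replace $e_t^G/\sqrt{\tau_t^G}$ by $\xi_0$, with error $o_{\mathbb P}(c^G_{(k)})$. Since $\xi_0,\xi_1^G,\dots,\xi_B^G$ are i.i.d., we have $\mathbb P(\|\xi_0\|_\circ\le c^G_{(k)})=k/(B+1)$. This proves the second assertion. ∎

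### B.2 Lemmas supporting the proof of Proposition 1

The operator norm bound (7) alone would lose a factor of $\sqrt d$ in a general norm. The next lemma avoids that loss.

**Lemma 4.** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^D$, and put $\mu=\mathbb E\|G_1\|/\sqrt d$. There is a random variable $\Lambda$ with $\mathbb E\Lambda\lesssim\eta\mu$ such that*
$$\big\|h(N^{1/2})a-h((N^G)^{1/2})a\big\|\le\|h\|_{C^7}\,\Lambda$$
*simultaneously for all smooth even functions $h$ supported in $[-3,3]$.*

*Proof.* For $X\in\mathbb R^{m\times D}$ and $\omega\in\mathbb R$, define
$$\bar X=\frac1{\sqrt m}\begin{pmatrix}0&X^\top\\X&0\end{pmatrix},\qquad\Psi_\omega(X)=\cos\big(\omega(X^\top X/m)^{1/2}\big)a.$$
Then $\Psi_\omega(X)$ is the first block of $\exp(\mathrm i\omega\bar X)(a,0)$. The Fourier transform of $h$ is $O(\|h\|_{C^7}(1+|\omega|)^{-7})$. By Fourier inversion, it suffices to prove
$$\mathbb E\|\Psi_\omega(Y)-\Psi_\omega(G)\|\lesssim(1+|\omega|)^5\eta\mu.\tag{8}$$

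By Duhamel's formula, a $p$th derivative of $\exp(\mathrm i\omega\bar X)$ is $(\mathrm i\omega)^p$ times an average of products. In each product, the $p$ directions of differentiation alternate with unitary matrices $\exp(\mathrm i\omega'\bar X)$, where $|\omega'|\le|\omega|$. We use this fact throughout.

*Step 1: Fluctuations given $\mathcal U$.* Write $Y=G+\mathcal LG$, where the linear map $\mathcal L$ has norm at most $\eta_*$ with respect to the Frobenius norm. Put $\Phi(G)=\Psi_\omega(G+\mathcal LG)-\Psi_\omega(G)$. The bounds on the first two derivatives give
$$|\Phi'(G)[E]|\le\Big(\frac{|\omega|\eta_*}{\sqrt m}+\frac{\omega^2\|Y-G\|_{\rm op}}m\Big)\|E\|_F.$$
The Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) states that
$$\mathbb E\|\Phi(G)-\mathbb E\Phi(G)\|\le\frac\pi2\,\mathbb E\|\Phi'(G)[G']\|,$$
where $G'$ is an independent copy of $G$. Given $G$ and $\mathcal U$, the vector $\Phi'(G)[G']$ is Gaussian, with covariance at most the square of the preceding bracket times $I$. Applying the inequality conditionally on $\mathcal U$, and then using (7), gives
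$$\mathbb E\big\|\Phi-\mathbb E[\Phi\mid\mathcal U]\big\|\lesssim(1+\omega^2)\eta\mu.$$
Every vector $x$ satisfies $\|x\|\le\sqrt{\pi/2}\,|x|\,\mathbb E\|G_1\|$. Thus (8) will follow from the Euclidean bound
$$\mathbb E\,\big|\mathbb E[\Psi_\omega(Y)\mid\mathcal U]-\mathbb E\Psi_\omega(G)\big|\lesssim(1+|\omega|)^5K^{-1/2}.\tag{9}$$

*Step 2: The influence of one summand.* Consider a matrix $X=K^{-1/2}\sum_{i,l}\mathbf e_i\,y_{il}^\top$. The $y_{il}$ are independent, and each is either $Z_{il}u_{il}$ or a standard Gaussian vector. Fix $(i,l)$, and suppose that row $i$ belongs to a set of $r$ identically distributed rows. Delete the $(i,l)$ summand to obtain $X_0$. Let $E=K^{-1/2}\mathbf e_iy^\top$, where $y$ is of either type and is independent of $X_0$. We claim that, for $p\in\{2,4\}$,
$$\Big(\mathbb E\sup_{0\le\theta\le1}\big|\partial_\theta^p\Psi_\omega(X_0+\theta E)\big|^2\Big)^{1/2}\lesssim(1+|\omega|)^{p+1}K^{-p/2}r^{-1/2}.\tag{10}$$

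Note that $\|\bar E\|_{\rm op}=|y|/\sqrt{mK}$ is $O(K^{-1/2})$ in every fixed $L^q$ norm. In each Duhamel product, bound all factors $\bar E$ except the rightmost by their operator norms. What remains is at most
$$|\bar Ev|+|\omega|\,\|\bar E\|_{\rm op}^2,\qquad\text{where }\ v=(v',v'')=\exp(\mathrm i\omega'\bar X_0)(a,0).$$
The second term contributes within (10), since $K\ge r$. For the first term,
$$|\bar Ev|\le\frac{|y^\top v'|+|y|\,|v''_i|}{\sqrt{mK}}.$$
The unit vector $v$ is independent of $y$, so $\mathbb E[|y|^{2p-2}|y^\top v'|^2]\lesssim d^{p-1}$.

With $X$ in place of $X_0$, the coordinate $v_i''$ would be one of $r$ exchangeable coordinates of a unit vector, and would have $L^2$ norm at most $r^{-1/2}$. Deleting one summand changes it by $O(|\omega|K^{-1/2})$ in $L^2$. These estimates, together with $r\le m$ and Minkowski's inequality for the average over $\omega'$, prove (10).

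*Step 3: The conditional mean.* Replace the summands of $Y$ by Gaussian summands one at a time, running through $i=1,\dots,m$ for each $l$ in turn. The final matrix has the law of $G$. At position $(i,l)$, rows $i,\dots,m$ are identically distributed, so we may take $r=m-i+1$. The two types of summand have the same moments through order three. Taylor's theorem and (10) with $p=4$ give
$$|\mathbb E\Psi_\omega(Y)-\mathbb E\Psi_\omega(G)|\lesssim(1+|\omega|)^5\,\frac1K\sum_{r=1}^mr^{-1/2}\lesssim(1+|\omega|)^5K^{-1/2}.$$

Next, let $Y_{il}$ be $Y$ with the $(i,l)$ summand deleted, so that $\mathbb E[\Psi_\omega(Y_{il})\mid\mathcal U]$ does not depend on $u_{il}$. The Efron–Stein inequality bounds the total variance of $\mathbb E[\Psi_\omega(Y)\mid\mathcal U]$ by
$$\sum_{i,l}\mathbb E\,\big|\mathbb E[\Psi_\omega(Y)-\Psi_\omega(Y_{il})\mid\mathcal U]\big|^2.$$
In each term, the first-order Taylor contribution vanishes because $Z_{il}$ is centered. By (10) with $p=2$ and $r=m$, the sum is $O((1+|\omega|)^6/K)$. This proves (9). ∎

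Let $\varphi_j$ be the CG polynomial of the Gaussian run in dimension $D$. It has degree $j$, and satisfies $\varphi_j(0)=1$ and $a_j^G=\varphi_j((N^G)^{-1})a$.

**Lemma 5.** *With probability tending to one, the following statements hold.*

*(i) Uniformly in $j\le t$, we have $\Theta_j^G=\rho^2+O(d^{-1/3})$ and $w_j^G/m=1-\rho^2+O(d^{-1/3})$.*

*(ii) The spectra of $N^{-1}$ and $(N^G)^{-1}$ lie within $t^{-2}/16$ of the interval $J=[(1+\rho)^{-2},(1-\rho)^{-2}]$.*

*(iii) For each $j\le t+1$, there is a smooth even function $h_j$ supported in $[-3,3]$, with $\|h_j\|_{C^7}\lesssim t^{15}$, such that $\rho^{-j}\varphi_j(x^{-2})=h_j(x)$ on the spectra of $N^{1/2}$ and $(N^G)^{1/2}$.*

*Proof.* Part (i) follows from Lemma 3 and chi-squared tail bounds. With probability tending to one, the singular values of $G/\sqrt m$ lie within $d^{-1/3}$ of $[1-\rho,1+\rho]$. Part (ii) then follows from (7), because $t^2(d^{-1/3}+\eta)\to0$.

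For (iii), omit the superscript $G$ and put $\Delta_j=|a_j|^2-|a_{j+1}|^2$. The CG updates give the recurrence
$$\varphi_{j+1}(x)=(1+\beta_j-\sigma_jx)\varphi_j(x)-\beta_j\varphi_{j-1}(x).$$
Here $\sigma_j=\Delta_j/(a_j^\top N^{-1}a_j)=(1-\Theta_j)w_j/m$, while $\beta_0=0$ and $\beta_j=\Delta_j/\Delta_{j-1}$ for $j\ge1$. By (i), the polynomials $\psi_j=\rho^{-j}\varphi_j$ satisfy, for $j\ge1$ and bounded complex $x$,
$$\psi_{j+1}=\big(2z(x)+O(d^{-1/3})\big)\psi_j-\big(1+O(d^{-1/3})\big)\psi_{j-1},\qquad z(x)=\frac{1+\rho^2-(1-\rho^2)^2x}{2\rho}.$$
The initial values $\psi_0$ and $\psi_1$ are bounded.

The map $z$ sends $J$ onto $[-1,1]$. Without the error terms, this is the Chebyshev recurrence. The entries of the powers of its transfer matrix are Chebyshev polynomials of the second kind. For complex $x$ within $t^{-2}/4$ of $J$, the first $t+1$ powers therefore have norm $O(t)$. Expanding the product of the perturbed transfer matrices gives, on the same set,
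$$|\psi_j(x)|\lesssim t\,\big(1+O(td^{-1/3})\big)^{t+1}\lesssim t.$$

By Cauchy's estimates, the $p$th derivative of $\psi_j$ is $O(t^{2p+1})$ within $t^{-2}/8$ of $J$. Multiply $\psi_j$ by a smooth cutoff at scale $t^{-2}$ that is supported in this real neighborhood and equals one within $t^{-2}/16$ of $J$. Composing the product with $x\mapsto x^{-2}$ gives $h_j$. ∎

**Proof of Proposition 1.** Let $\|\cdot\|$ denote either the Euclidean norm on $\mathbb R^D$, for which $\mu\asymp1$, or the seminorm $\|P\cdot\|_\circ$. We identify $\mathbb R^d$ with the first $d$ coordinates. Put $\epsilon=t^{15}\eta$, so that $t^4\epsilon\to0$. All bounds below hold for both seminorms, uniformly over the relevant indices $j\le t+1$.

Lemma 5(i) and (6) show that, with probability tending to one,
$$|a_j^G|\asymp|a_{j-1}^G-a_j^G|\asymp|e_j^G|\asymp|s_j^G|\asymp\rho^j,\qquad\gamma_j^G\asymp\rho^{2j},\qquad\tau_t^G\asymp\rho^{2t}/d.\tag{11}$$
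For $j\ge1$, Lemma 1 shows that $Pa_j^G$ has a uniform direction, independent of its length. Markov's inequality therefore gives
$$\|a_j^G\|=O_{\mathbb P}(t\rho^j\mu).\tag{12}$$

Define $\tilde a_j=\varphi_j(N^{-1})a$, which applies the Gaussian polynomial to the sparse sketch. Lemma 4 is simultaneous in $h$, so it applies to the random functions of Lemma 5. It yields
$$\|\tilde a_j-a_j^G\|=O_{\mathbb P}(\epsilon\rho^j\mu).\tag{13}$$

Since $a-\tilde a_j\in\mathcal K_j$, the vector $a_j$ equals $\tilde a_j$ minus its projection onto $\mathcal K_j$. To bound this projection, consider
$$o_i=\frac{\tilde a_{i-1}-\tilde a_i}{|a^G_{i-1}-a^G_i|}\in\mathcal K_j,\qquad1\le i\le j.$$
Their Gaussian counterparts are orthonormal and orthogonal to $a_j^G$. By the Euclidean case of (13), the Gram matrix of the $o_i$ is $I+O_{\mathbb P}(t\epsilon)$ in operator norm, and $o_i^\top\tilde a_j=O_{\mathbb P}(\epsilon\rho^j)$.

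With probability tending to one, the $o_i$ thus form a basis of $\mathcal K_j$. The coefficients of the projection in this basis have $\ell_1$ norm $O_{\mathbb P}(t\epsilon\rho^j)$. Also, $\|o_i\|=O_{\mathbb P}(t\mu)$ by (11)–(13). Hence
$$\|a_j-a_j^G\|=O_{\mathbb P}(t^2\epsilon\rho^j\mu).$$

The denominators $1-|a_{j+1}|^2$ in (6) are bounded away from zero with probability tending to one. Using (12), we obtain
$$\|e_j-e_j^G\|=O_{\mathbb P}(t^3\epsilon\rho^j\mu),\qquad j\le t.$$
Taking differences and normalizing by means of (11) gives $\|q_j-q_j^G\|=O_{\mathbb P}(t^4\epsilon\mu)$. Furthermore, (7) and Lemma 5(ii) give $\|M^{-1}-(M^G)^{-1}\|_{\rm op}=O_{\mathbb P}(\eta)$. It follows that all the ratios $\gamma_j/\gamma_j^G$, and hence $\tau_t/\tau_t^G$, equal $1+O_{\mathbb P}(t^3\epsilon)$.

Finally, $\max_{j,l}|R_{jl}|=O_{\mathbb P}(\sqrt d)$ and $\tau_t^G\asymp\rho^{2t}/d$. Each term in Proposition 1 is therefore $O_{\mathbb P}(t^4\epsilon\sqrt d\,\mu)$. For the seminorm $\|P\cdot\|_\circ$, we have $\sqrt d\,\mu=\mathbb E\|\xi_1^G\|_\circ$, which completes the proof. ∎

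## References

- D. Ahfock, W. Astle and S. Richardson (2021). Statistical properties of sketching algorithms. *Biometrika* 108.
- T. W. Anderson (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.
- H. Avron, P. Maymounkov and S. Toledo (2010). Blendenpik: Supercharging LAPACK's least-squares solver. *SIAM J. Sci. Comput.* 32.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth (2020). The gradient complexity of linear regression. *COLT*.
- J. Cockayne, C. Oates, I. Ipsen and M. Girolami (2019). A Bayesian conjugate gradient method. *Bayesian Analysis* 14.
- M. Dereziński (2023). Algorithmic Gaussianization through sketching. *COLT*; arXiv:2206.10291.
- M. Dereziński, Z. Liao, E. Dobriban and M. Mahoney (2021). Sparse sketches with small inversion bias. *COLT*.
- J. Dixon (1983). Estimating extremal eigenvalues and condition numbers of matrices. *SIAM J. Numer. Anal.* 20.
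- E. Epperly and J. Tropp (2024). Efficient error and variance estimation for randomized matrix computations. *SIAM J. Sci. Comput.* 46.
- D. Hegde, M. Pförtner and J. Cockayne (2026). Affine tracing: A new paradigm for probabilistic linear solvers. arXiv:2605.10566.
- M. Kapralov, V. Potluru and D. Woodruff (2016). How to fake multiply by a Gaussian matrix. *ICML*; arXiv:1606.05732.
- J. Lacotte and M. Pilanci (2020). Optimal randomized first-order methods for least-squares problems. *ICML*.
- R. Latała and K. Oleszkiewicz (1999). Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.* 27.
- M. Lopes, S. Wang and M. Mahoney (2018). Error estimation for randomized least-squares algorithms via the bootstrap. *ICML*; arXiv:1803.08021.
- X. Meng, M. Saunders and M. Mahoney (2014). LSRN: A parallel iterative solver for strongly over- or underdetermined systems. *SIAM J. Sci. Comput.* 36.
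- G. Meurant and P. Tichý (2019). Approximating the extreme Ritz values and upper bounds for the A-norm of the error in CG. *Numer. Algorithms* 82.
- R. Muirhead (1982). *Aspects of Multivariate Statistical Theory*. Wiley.
- A. Narahara, T. Kawashima and T. Kanamori (2026). Bootstrap error estimation and sketch-size selection for sketched ridge regression. arXiv:2608.15478.
- E. Paquette and T. Trogdon (2023). Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices. *Comm. Pure Appl. Math.* 76.
- A. Parker and C. Fox (2012). Sampling Gaussian distributions in Krylov spaces with conjugate gradients. *SIAM J. Sci. Comput.* 34.
- M. Pilanci and M. Wainwright (2016). Iterative Hessian sketch. *J. Mach. Learn. Res.* 17.
- G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- V. Rokhlin and M. Tygert (2008). A fast randomized algorithm for overdetermined linear least-squares regression. *PNAS* 105.
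- J. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- L. Wang, Z. Zhang and E. Dobriban (2024). Inference in randomized least squares and PCA via normality of quadratic forms. arXiv:2404.00912.
- Z. Zhang, S. Lee and E. Dobriban (2023). A framework for statistical inference via randomized algorithms. arXiv:2307.11255.
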